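# Fair scores without the sensitive attribute: exact guarantees for non-decomposable performance measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sensitive attribute is available at prediction time, thresholding the fair regression function maximizes the usual linear-fractional measures under demographic parity. Without the attribute, this principle is known to fail. We determine how much of it survives, as a function of the prevalence $\pi$ of the positive label. First, we compute the exact worst-case performance of thresholded fair regression for a class of measures containing accuracy, the ${\rm F}_b$-scores, the Jaccard index and the AM measure. It retains a fraction $2\sqrt\pi/(1+\sqrt\pi)$ of the optimal fair ${\rm F}_1$-score, and only a fraction $\pi$ uniformly over the ${\rm F}_b$-scores. Second, we show that another fair score does much better. For $\pi\le1/4$ and any number $K\ge2$ of groups, the largest fraction of all the optimal fair ${\rm F}_b$-scores that one fair score can guarantee is exactly
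$$\min_{n\ge1}\Big\{\frac1n+\Big(1-\frac1n\Big)\pi^{1/n}\Big\}.$$
It is attained by an explicit lottery over a few fair cost-sensitive classifiers.

## 1 Introduction

A risk score is often built by one party and thresholded by many others, each with its own trade-off between precision and recall. If the score is independent of the sensitive attribute, all these decisions satisfy demographic parity. Jiang et al. (2019) call this strong demographic parity. Our goal is to measure what users lose by sharing such a score instead of each training a fair classifier.

In the *awareness* framework, where the sensitive attribute is an input of the prediction, they lose nothing. The fair regression function $f^*$ is given by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Gaucher, Schreuder and Chzhen (2022) proved that, under mild conditions, thresholds of $f^*$ are optimal for the linear-fractional measures of Koyejo et al. (2014), including the ${\rm F}$-scores. Related dominance results appear in information economics (He et al., 2021; Strack and Yang, 2024).

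For the *unawareness* framework, Gaucher et al. left the link between regression and classification open. Divol and Gaucher (2024) showed, for two groups, that it holds exactly when the optimal fair cost-sensitive classifiers are nested, and that nestedness can fail. Their criterion does not say how much is lost when it fails, nor whether $f^*$ is then still a good score to publish. We answer both questions.

**Contributions.**

1. For linear-fractional measures, we find the exact worst-case value of thresholded fair regression given the value of the optimal fair classifier (Theorem 1).
2. For the family of ${\rm F}_b$-scores and $\pi\le1/4$, we find the exact worst-case guarantee of the best single fair score, and we construct a score attaining it (Theorem 2).
3. We show that this guarantee holds under any convex fairness constraint satisfied by constant classifiers. Unaware demographic parity with two groups is already a worst case among these constraints.

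Several ingredients have precedents. The positive part of Theorem 1 belongs to a line of inequalities between measures of impurity and classification performance, which includes Cover and Hart (1967) for the error rate and Zhao et al. (2013) for entropy and the ${\rm F}$-score. The construction in Theorem 2 is an overshooting version of the iteration of Dinkelbach (1967). Geometric scaling against an unknown budget is standard in incremental maximization (Bernstein et al., 2017; Disser et al., 2023), and Babichenko et al. (2021) randomize over binary signals to persuade an unknown receiver. The ROC convex hull of Provost and Fawcett (2001) also serves all operating conditions, but it switches between models, which a single score cannot do.

## 2 Problem setup

Let $(X,S,Y)\in\mathcal X\times[K]\times\{0,1\}$ consist of features, a sensitive attribute and a label, with $K\ge2$. We fix $\pi\in(0,1)$ and consider all distributions $\mathbb P$, on any feature space, with $\mathbb P(Y=1)=\pi$.

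A *score* is a $[0,1]$-valued function of $X$ and of an independent random seed. A *classifier* is a $\{0,1\}$-valued score. A score is *fair* if it is independent of $S$. We write $f^*$ for any minimizer of $\mathbb E(Y-f)^2$ over fair scores. Since $\mathbb E[Y\mid f^*]$ is also fair, $f^*$ is calibrated: $f^*=\mathbb E[Y\mid f^*]$.

The seed is only a convenience. The scores we construct take finitely many values, so they can be derandomized when $X$ is atomless (Dvoretzky et al., 1951). Our counterexamples are unaffected by appending an independent uniform coordinate to $X$.

The *operating point* of a classifier $g$ is
$$z=(T,R)=\big(\mathbb P(g=1),\ \mathbb P(g=1\mid Y=1)\big).$$
It lies in the parallelogram $\mathcal D=\{0\le R\le1,\ 0\le T-\pi R\le1-\pi\}$. The operating points of fair classifiers form a convex set $\mathcal Z$ containing $(0,0)$ and $(1,1)$. This set is compact, by weak-$*$ compactness of the acceptance probabilities.

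A performance measure is a function ${\rm U}$ of $z$. The main example is
$${\rm F}_b(z)=\frac{(1+b^2)\pi R}{b^2\pi+T},\qquad b>0.$$
We set ${\rm U}^*=\max_{\mathcal Z}{\rm U}$. For a score $f$, we let ${\rm U}(f)$ be the supremum of ${\rm U}$ over classifiers computed from $f$ and fresh randomness. Our guarantees are attained by plain thresholds $\mathbf 1\{f\ge\theta\}$, $\theta\in\mathbb R$.

**Notation.** We write $x_+=\max\{x,0\}$. The cost-sensitive risk of $g$ and the squared risk of $\mathbb E[Y\mid g]$ are, respectively,
$$L_\theta(z)=\theta(T-\pi R)+(1-\theta)\pi(1-R),\qquad V(z)=\pi(1-\pi)-\frac{\pi^2(R-T)^2}{T(1-T)}.$$
The function $V$ extends continuously to $\mathcal D$, with value $\pi(1-\pi)$ when $T\in\{0,1\}$.

All our counterexamples use the following observation.

**Lemma 1 (Prescribing the constraint).** *Fix a law of $(X,Y)$ under which $X$ takes finitely many values, each with positive probability. Let $a_1,\dots,a_{K-1}$ be functions with $\sum_xa_k(x)=0$. There is a sensitive attribute, with any prescribed group proportions $p_k>0$, such that a score $f$ is fair if and only if the laws $\mu_x={\rm Law}(f\mid X=x)$ satisfy $\sum_xa_k(x)\mu_x=0$ for all $k$.*

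*Proof.* Put $a_K=-\sum_{k<K}a_k$. For small $\kappa>0$, let $\mathbb P(S=k\mid X=x,Y)=p_k+\kappa a_k(x)/\mathbb P(X=x)$. Then $\mathbb P(f\in\cdot\,,S=k)-p_k\mathbb P(f\in\cdot)=\kappa\sum_xa_k(x)\mu_x$. ∎

## 3 Thresholding the fair regression function

Let $u_0$ be the larger value of ${\rm U}$ at the two constant classifiers. Let $u_1>u_0$ be its value at the perfect point $(\pi,1)$. The level sets of a linear-fractional measure are lines, and we use this property in the following form.

**Assumption 1.** There are $\theta:[u_0,u_1]\to(0,1)$ and a continuous, strictly decreasing $\lambda:[u_0,u_1]\to\mathbb R$ such that ${\rm U}(z)-u$ and $\lambda(u)-L_{\theta(u)}(z)$ have the same sign, for all $z\in\mathcal D$ and $u\in[u_0,u_1]$.

Necessarily $\lambda(u_1)=0$. Clearing denominators gives the following examples.

| | Accuracy | ${\rm F}_b$-score | Jaccard | AM measure |
|---|---|---|---|---|
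| $\theta(u)$ | $1/2$ | $u/(1+b^2)$ | $u/(1+u)$ | $\pi$ |
| $\lambda(u)$ | $(1-u)/2$ | $\pi(1-u)$ | $\pi(1-u)/(1+u)$ | $2\pi(1-\pi)(1-u)$ |

**Theorem 1 (Exact worst case of fair regression).** *Let Assumption 1 hold and let $u\in(u_0,u_1)$. Define*
$$Q(u)=\max\{V(z):z\in\mathcal D,\ {\rm U}(z)\ge u\},\qquad\Psi(u)=\lambda^{-1}\big(\min\{Q(u),\lambda(u_0)\}\big).$$

1. *Whenever ${\rm U}^*\ge u$, some threshold of $f^*$ has value at least $\Psi(u)$.*
2. *If $K\ge3$, then for every $v\in(\Psi(u),u_1)$ there is a distribution with ${\rm U}^*\ge u$ and ${\rm U}(f^*)=v$.*
3. *If $Q(u)>\lambda(u_0)$, then for every $K\ge2$ there is a distribution with ${\rm U}^*\ge u$ and ${\rm U}(f^*)=u_0$.*

**Discussion.** The first claim uses only that $f^*$ is calibrated and has squared risk at most $V(z)$ for every $z\in\mathcal Z$. Unawareness leaves no further link to exploit. As the next lemma shows, two predictors can each be fair while the only fair way to combine them is to draw one at random.

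**Lemma 2 (Rival predictors).** *Let $Z\in[0,1]$ have mean $\pi$ and take $m\le K$ values. Let $z$ be an interior point of $\mathcal D$ with $V(z)>\mathbb EZ(1-Z)$. There is a distribution under which $z\in\mathcal Z$, and $f^*$ is almost surely unique and distributed as $Z$.*

*Proof.* Let $\mathbb P(Y=1\mid Z)=Z$. Let $I\in\{0,1\}$ have operating point $z$ and be independent of $Z$ given $Y$. Since $z$ is interior, all $2m$ values of $X=(I,Z)$ have positive probability. By Lemma 1, choose $S$ so that a score is fair if and only if $\mu_{1,j}-\mu_{0,j}$ does not depend on the value $j$ of $Z$. This takes $m-1$ constraints, and both $I$ and $Z$ satisfy them.

Let $f$ be fair, and let $\alpha_1-\alpha_0$ be the Jordan decomposition of the common difference. The measures $\alpha_0,\alpha_1$ have the same mass $w$, and
$$\mu_{i,j}=\alpha_i+(\mu_{0,j}\wedge\mu_{1,j}).$$
Thus, in law, $f$ is computed from $I$ alone with probability $w$, and from $Z$ alone otherwise. Its squared risk is at least $wV(z)+(1-w)\mathbb EZ(1-Z)$. It equals $\mathbb EZ(1-Z)$ only if $w=0$ and $f=Z$ almost surely. ∎

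*Proof of Theorem 1.* For the first claim, let $v=\Psi(u)$. If $v=u_0$, a constant classifier suffices. Otherwise $\lambda(v)=Q(u)$. Put $\theta=\theta(v)$ and take $z\in\mathcal Z$ with ${\rm U}(z)\ge u$. By calibration, the risk $L_\theta$ of $\mathbf 1\{f^*\ge\theta\}$ is
$$\mathbb E\min\{\theta(1-f^*),(1-\theta)f^*\}\le\mathbb Ef^*(1-f^*)=\mathbb E(Y-f^*)^2\le V(z)\le\lambda(v).$$
By Assumption 1, this threshold has value at least $v$.

For the other claims, take $v$ as in the second claim, or $v=u_0$ in the third. Write $\theta=\theta(v)$ and $\lambda=\lambda(v)$, so that $0<\lambda<Q(u)$. Define $Z$ by
$$\mathbb P(Z=0)=1-\pi-\frac\lambda\theta,\qquad\mathbb P(Z=\theta)=\frac{\lambda}{\theta(1-\theta)},\qquad\mathbb P(Z=1)=\pi-\frac{\lambda}{1-\theta}.$$
The constant classifiers have risks $\theta(1-\pi)$ and $(1-\theta)\pi$. Both risks are at least $\lambda$, and one equals $\lambda$ if $v=u_0$. So these masses are non-negative, and $Z$ takes at most two values if $v=u_0$.

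We have $\mathbb EZ=\pi$ and $\mathbb EZ(1-Z)=\lambda$. The set $\{z\in\mathcal D:{\rm U}(z)\ge u\}$ is convex with non-empty interior. By continuity, it has an interior point with $V(z)>\lambda$, to which we apply Lemma 2. The least risk $L_\theta$ of a classifier computed from $f^*$ is then $\mathbb E\min\{\theta(1-Z),(1-\theta)Z\}=\lambda$. Hence ${\rm U}(f^*)=v$. ∎

**Example 1 (Accuracy).** Let $e=1-u$. Jensen's inequality gives $Q(u)=e(1-e)$, attained when both predicted classes have error rate $e$. For $K\ge3$, the worst-case error of the best threshold of $f^*$ is therefore $\min\{2e(1-e),\pi,1-\pi\}$. The first term is the expression of Cover and Hart (1967).

For the ${\rm F}$-scores, no constant fraction of the optimum is retained.

**Corollary 1 (${\rm F}$-scores).** *Let $\phi(u)=(1+\pi)u-\pi$. Every distribution satisfies*
$$\phi\big({\rm F}_1(f^*)\big)\ge\max\{\pi,\ \phi({\rm F}_1^*)^2\}.$$
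*Moreover, for every $K\ge2$,*
$$\inf_{\mathbb P}\frac{{\rm F}_1(f^*)}{{\rm F}_1^*}=\frac{2\sqrt\pi}{1+\sqrt\pi},\qquad\inf_{\mathbb P}\inf_{b>0}\frac{{\rm F}_b(f^*)}{{\rm F}_b^*}=\pi.$$

*Proof.* Write $\phi=\phi(u)$, which increases from $\pi$ to $1$ on $[u_0,u_1]$. The condition ${\rm F}_1(z)\ge u$ reads
$$2\pi(R-T)\ge\pi u(1-T)+(\phi-\pi)T.$$
By the arithmetic–geometric mean inequality, it implies
$$V(z)\le\pi(1-\pi)-\pi u(\phi-\pi)=\frac{\pi(1-\phi^2)}{1+\pi}.$$
Both displays are equalities when $\mathbb P(Y=1\mid g=1)=\phi$ and $\mathbb P(Y=1\mid g=0)=\pi(1-\phi)/(1+\pi)$. So the last expression is $Q(u)$. Since $\lambda(u)=\pi(1-\phi)/(1+\pi)$, we get $\phi(\Psi(u))=\max\{\pi,\phi^2\}$, which gives the first claim.

The ratio $\Psi(u)/u=(\max\{\pi,\phi^2\}+\pi)/(\phi+\pi)$ is smallest at $\phi=\sqrt\pi$, where it equals $2\sqrt\pi/(1+\sqrt\pi)$. The third claim of Theorem 1 applies for all $\phi\in(\pi,\sqrt\pi)$, so this value is approached for every $K\ge2$.

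For the last identity, accepting everyone gives ${\rm F}_b\ge\pi\ge\pi{\rm F}_b^*$. Conversely, let $Z\in\{0,\theta\}$ have mean $\pi$, with $\pi<\theta<1$. Let $z$ be an interior point with precision $\pi R/T=1-\delta$ and with $T$ so small that $V(z)>\pi(1-\theta)$. Under the distribution of Lemma 2, ${\rm F}_b(f^*)\le(1+b^2)\theta$, whereas ${\rm F}_b(z)\to1-\delta$ as $b\to0$. Let $\theta\to\pi$ and $\delta\to0$. ∎

## 4 One fair score for all ${\rm F}$-scores

Over the whole family of ${\rm F}_b$-scores, fair regression has the same worst-case guarantee as a constant score. We now optimize over all fair scores. Define
$$C_K(\pi)=\inf_{\mathbb P}\ \sup_{f\text{ fair}}\ \inf_{b>0}\frac{{\rm F}_b(f)}{{\rm F}_b^*},\qquad\rho(\pi)=\min_{n\in\{1,2,\dots\}}\Big\{\frac1n+\Big(1-\frac1n\Big)\pi^{1/n}\Big\}.$$

**Theorem 2 (Exact price of a single fair score).** *For every $K\ge2$ and $\pi\le1/4$,*
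$$C_K(\pi)=\rho(\pi).$$
*For every $\pi\in(0,1)$, we have $\min\{\rho(\pi),3/4\}\le C_K(\pi)\le\rho(\pi)$.*

The second statement implies the first, because $\rho(\pi)\le(1+\sqrt\pi)/2$.

**Discussion.** The table compares the three worst-case fractions.

| $\pi$ | $1/4$ | $1/8$ | $1/64$ | $10^{-4}$ |
|---|---|---|---|---|
| $f^*$, all ${\rm F}_b$ | 0.250 | 0.125 | 0.016 | 0.0001 |
| $f^*$, ${\rm F}_1$ only | 0.667 | 0.522 | 0.222 | 0.020 |
| best fair score, all ${\rm F}_b$ | 0.750 | 0.667 | 0.500 | 0.325 |

With $\Lambda=\log(1/\pi)$, we have $\rho(\pi)\sim(\log\Lambda)/\Lambda$ as $\pi\to0$. Indeed, $n=\lfloor\Lambda/\log\Lambda\rfloor$ gives the upper estimate. For the lower one, each term is at least $\max\{1/n,\pi^{1/n}\}$, and $n>(1+\delta)\Lambda/\log\Lambda$ forces $\pi^{1/n}>\Lambda^{-1/(1+\delta)}$. So sharing a score has a cost, unlike under awareness, but the polynomial losses of Corollary 1 are avoidable.

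This section proves the guarantee, and Section 5 shows that $\rho(\pi)$ cannot be exceeded. Set
$$c=\min\{\rho(\pi),3/4\},\qquad\varepsilon=1-c,\qquad H(s)=\max_{(T,R)\in\mathcal Z}(cR-sT),\quad s\ge0.$$
The function $H$ is convex, non-increasing and non-negative, with $H(0)=c$. Finding a maximizer at $s$ is a fair cost-sensitive classification problem.

**Proposition 1.** *There is a fair score $f$, built from at most $1+\log(1/\pi)/\log(1/c)$ fair classifiers, such that for every $s\ge0$ the operating point of $\mathbf 1\{f\ge\pi s\}$ satisfies $R-sT\ge H(s)$.*

This gives $C_K(\pi)\ge c$. Indeed, let $(T',R')\in\mathcal Z$ maximize ${\rm F}_b$, and take $s=cR'/(b^2\pi+T')$. Then $R-sT\ge cR'-sT'=sb^2\pi$, so the threshold has ${\rm F}_b\ge(1+b^2)\pi s=c\,{\rm F}_b^*$.

**Lotteries.** For $z=(T,R)\in\mathcal Z$, put
$$d_z=R-T,\qquad h_z=cR-T=d_z-\varepsilon R.$$
Our lotteries use only points with $h_z>0$, for which $0<T<c$. For such points define
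$$q_z=\frac RT\in\Big(\frac1c,\frac1\pi\Big],\qquad\sigma_z=\frac{1-R}{1-T}\in[0,1),$$
$$e_z(s)=\begin{cases}\big(d_z-(1-s)(1-T)\big)_+,&s\le1,\\ \big(d_z-(s-1)T\big)_+,&s\ge1.\end{cases}$$
Thus $e_z$ is a tent supported on $[\sigma_z,q_z]$, with height $d_z$ at $s=1$.

Take fair classifiers $g_j$ with operating points $z_j$, and weights $w_j\ge0$ with sum at most one. Independently draw $J=j$ with probability $w_j$, using a constant classifier with the remaining probability. The pair $(J,g_J)$ is independent of $S$, so the score $f=\mathbb E[Y\mid J,g_J]$ is fair. For $\mathbf 1\{f\ge\pi s\}$, the quantity $R-sT$ equals
$$G(s)=\mathbb E(f/\pi-s)_+=(1-s)_++\sum_jw_je_{z_j}(s).$$
The last equality follows from $(R-sT)_++(1-R-s(1-T))_+=(1-s)_++e_z(s)$.

We need a lottery with $G\ge H$. Since $H$ is convex, an affine function that dominates $H$ at both ends of an interval dominates it throughout. We use this repeatedly.

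**Chains.** Let $\omega(r)=\frac{c-r}{1-r}=1-\frac{\varepsilon}{1-r}$ for $r\in(0,1)$. Note that $\omega(1/q_z)=h_z/d_z\le c$. The *chain from* $q_0\in[1,1/\pi]$ is built as follows. For $j=1,2,\dots$, as long as $H(q_{j-1})>0$, let $z_j$ attain $H(q_{j-1})$ and set
$$q_j=q_{z_j},\qquad w_j=\omega(q_{j-1}/q_j).$$
Since $cq_j>q_{j-1}$, the weights are positive, and the chain stops after $n\le\log(1/(\pi q_0))/\log(1/c)$ steps. Write $E=\sum_jw_je_{z_j}$ and $W(q_0)=\sum_jw_j$.

**Lemma 3 (Chain property).**

1. *$E\ge H$ on $[q_0,\infty)$. On $[1,q_0]$, the function $E$ is affine and at least $H(q_0)$.*
2. *$W(1)\le1$, and $\omega(1/q_0)+W(q_0)\le1$ if $q_0>1$.*

*Proof.* The weights satisfy
$$w_je_{z_j}(q_{j-1})=w_jT_j(q_j-q_{j-1})=T_j(cq_j-q_{j-1})=H(q_{j-1}).$$
On $[1,\infty)$, the function $E$ is non-increasing and piecewise affine, with breakpoints $q_1,\dots,q_n$. Moreover, $H$ vanishes on $[q_n,\infty)$. This gives the first claim.

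Each sum in the second claim is empty or has the form $\sum_{i=1}^m\omega(r_i)$, with $r_i\in(0,1)$ and $\prod_ir_i=1/q_n\ge\pi$. The map $x\mapsto\omega(e^x)=1-\varepsilon\sum_{k\ge0}e^{kx}$ is concave and decreasing on $(-\infty,0)$. So the sum is at most $m\,\omega(\pi^{1/m})$. This is at most one exactly when $c\le\frac1m+(1-\frac1m)\pi^{1/m}$, which holds because $c\le\rho(\pi)$. ∎

*Proof of Proposition 1.* If $H(1)=0$, then $H(s)\le(1-s)_+$ by convexity, and the constant score works. Otherwise, let $B$ be the first point of the chain from $1$. Write $h=h_B=H(1)$, and let $w_B=h/d_B$ be its weight. By Lemma 3, this chain is a lottery with $G\ge H$ on $[1,\infty)$.

It remains to treat $[0,1]$. Call a point $z$ with $h_z>0$ *safe* if $H(\sigma_z)\le1-\sigma_z$. If $B$ is safe, then $1-s+w_Be_B(s)$ dominates $H$ at $0$, $\sigma_B$ and $1$. It is affine between these points and is at most $G$, so the proof is complete.

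For any $z'=(T',R')\in\mathcal Z$, substituting $1-T'=1-cR'+h_{z'}$ gives
$$cR'-\sigma_zT'>1-\sigma_z\iff(1-cR')\,d_z<(1-R_z)\,h_{z'}.\tag{1}$$
If $c\le1/2$, then $(1-cR')d_B\ge\varepsilon d_B\ge cd_B\ge h\ge(1-R_B)h_{z'}$, so $B$ is always safe. This covers all $\pi\le1/64$. Appendix A repairs the lottery when $B$ is not safe, and it is the only place where $c\le3/4$ is used. ∎

**Remark 1 (Other constraints).** The construction requires only that $\mathcal Z$ be compact and contain $(0,0)$ and $(1,1)$. Every threshold of the resulting score is a mixture of the $g_j$ and of constants. Consider then any class of classifiers that is closed under mixtures, contains the constants, and has a compact set of operating points. It admits a score with the guarantee of Proposition 1 whose thresholds all lie in the class. This covers equalized odds, approximate demographic parity, and parity for several attributes at once.

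## 5 A matching example with two groups

We prove $C_K(\pi)\le\rho(\pi)$ using a single linear constraint, so that two groups suffice.

For a score $f$, let $g_t$ accept the fraction $t$ of the population with the largest values of $\mathbb E[Y\mid f]$, with ties broken by one independent uniform variable. The classifiers $g_t$ are nested, and they are fair if $f$ is. By the Neyman–Pearson lemma, $g_t$ has the largest recall $R_f(t)$ among classifiers computed from $f$ with $T=t$. The function $R_f$ is concave and non-decreasing, with $R_f(0)=0$.

**Lemma 4.** *Let $\gamma\ge0$. If ${\rm F}_b(f)\ge\gamma{\rm F}_b^*$ for all $b>0$, then $R_f(t)\ge\gamma R$ for all $(t,R)\in\mathcal Z$ with $0<t<1$.*

*Proof.* A supporting line of $R_f$ at $t$ has non-negative slope and intercept. Increasing both slightly gives a line $T\mapsto s(b^2\pi+T)$, with $s,b>0$, that lies above $R_f$ and is arbitrarily close to it at $t$. Then ${\rm F}_b(f)\le(1+b^2)\pi s$, which forces $\gamma R\le s(b^2\pi+t)$. ∎

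*End of the proof of Theorem 2.* The term $n=1$ in $\rho$ is trivial. Fix $n\ge2$, put $r=\pi^{1/n}$, and let $\delta>0$ be small. The constants in $O(\delta)$ below depend only on $n$ and $\pi$.

Let $X\in\{0,\dots,n+1\}$ have masses $m_i=\delta^{n+1-i}$ for $i\le n$, with the remaining mass $m_{n+1}$ at $n+1$. Define $\eta(x)=\mathbb P(Y=1\mid X=x)$ by $\eta(0)=1$ and $\eta(i)=r^{i-1}$ for $1\le i\le n$. Choose $\eta(n+1)$ so that $\mathbb P(Y=1)=\pi$. For small $\delta$, it lies in $[0,r^n]$.

By Lemma 1, we can make fairness equivalent to
$$\mu_1+\dots+\mu_n=\mu_0+(n-1)\mu_{n+1}.\tag{2}$$
For $1\le i\le n$, the classifier $\mathbf 1\{X\in\{0,i\}\}$ is then fair. It accepts a fraction $t_i=m_0+m_i$ of the population, with precision at least $r^{i-1}$. All these classifiers rely on the cell $0$ to restore parity, and a single score has to divide that cell among them.

Let $f$ be fair, and put $a_x=\mathbb P(g_{t_n}=1\mid X=x)$. Then $a_0\le1$ and $a_{n+1}\le t_n/m_{n+1}=O(\delta)$. By (2), some $i\in\{1,\dots,n\}$ has $a_i\le1/n+O(\delta)$.

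Since $g_{t_i}\le g_{t_n}$, and since $\eta(x)\le r^i$ for $x>i$,
$$\pi R_f(t_i)\le\sum_{j<i}m_j+r^it_i+a_im_i(r^{i-1}-r^i)\le r^{i-1}t_i\Big(r+\frac{1-r}{n}+O(\delta)\Big).$$
The fair classifier $\mathbf 1\{X\in\{0,i\}\}$ has $\pi R\ge r^{i-1}t_i$. Lemma 4 therefore gives
$$\inf_{b>0}\frac{{\rm F}_b(f)}{{\rm F}_b^*}\le\frac1n+\Big(1-\frac1n\Big)\pi^{1/n}+O(\delta),$$
uniformly over fair $f$. Let $\delta\to0$ and minimize over $n$. ∎

## 6 Conclusion

Without the sensitive attribute, the loss from thresholding fair regression has two sources. One is the use of a single score, which for $\pi\le1/4$ leaves exactly the fraction $\rho(\pi)$ of the optimal ${\rm F}_b$-scores in the worst case. The other is the choice of that score by least squares, which lowers the fraction to $\pi$. The second loss is avoided by solving a few fair classification problems and drawing one solution at random.

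Three questions remain open. For $\pi>1/4$, we only have bounds on $C_K(\pi)$. For two groups, the ratios in Corollary 1 are exact, but we have not shown that the whole curve $\Psi$ is. Finally, our counterexamples concern exact parity, and a positive tolerance may allow better guarantees.

## Appendix A. Repairing the lottery

We complete the proof of Proposition 1. Assume that $B$ is not safe, and recall that $\varepsilon\ge1/4$. Write $\sigma=\sigma_B$ and $q=q_B$. Let $A$ attain $H(\sigma)$, and put $\ell=(1-\sigma)(1-T_A)$. Then
$$H(\sigma)=1-\sigma+h_A-\ell>1-\sigma.$$
Hence $h_A>0$, so $T_A<1$ and $0<\ell<h_A\le h$. Also $1-R_A\le1-cR_A<\sigma(1-T_A)$, so $\sigma_A<\sigma$. By (1),
$$(1-cR_A)\,d_B<(1-R_B)\,h_A.\tag{3}$$
Write $p=q_A$.

**Lemma 5.** *(a) $d_A>d_B$. (b) $A$ is safe. (c) $\frac{p-1}{q-1}\le\frac\ell h$, and in particular $p<q$.*

*Proof.* (a) Suppose that $d_A\le d:=d_B$. Then $h_A\le d-\varepsilon R_A$ and $1-R_B\le1-d$. So (3) gives $(1-cR_A)d<(1-d)(d-\varepsilon R_A)$, that is, $d^2<R_A(d-\varepsilon)$. This implies $\varepsilon<d(1-d)\le1/4$, a contradiction.

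(b) Every $z'\in\mathcal Z$ has $1-cR'\ge\varepsilon$ and $h_{z'}\le h$. By (1), it therefore suffices to show that $\varepsilon d_A\ge(1-R_A)h$.

Let $x=h_A/h\in(0,1]$. Since $R_B\ge d_B\ge h/c$, inequality (3) gives $cR_A>1-x(c-h)$. Using $d_A=xh+\varepsilon R_A$, we obtain
$$c\big(\varepsilon d_A-(1-R_A)h\big)>c\varepsilon xh+(\varepsilon^2+h)\big(1-x(c-h)\big)-ch.$$
The right side is affine in $x$. At $x=0$ it equals $\varepsilon^2+\varepsilon h>0$. At $x=1$ it equals $h^2+(3\varepsilon-1)h+\varepsilon^3\ge(h-1/8)^2\ge0$.

(c) Since $1-\sigma\ge d_B$, we have $(1-T_A)/w_B\le\ell/h<1$. Hence
$$T_A>1-w_B=\frac{\varepsilon}{1-1/q}\ge\frac1q,$$
where the last step uses $\varepsilon\ge1/4$. It follows that $(q-1)T_A>1-1/q\ge w_B$. Therefore
$$\frac{p-1}{q-1}=\frac{d_A}{(q-1)T_A}\le\frac{1-T_A}{w_B}\le\frac\ell h.\qquad∎$$

Define
$$w_A=\frac{h_A}{d_A}=\omega(1/p),\qquad\alpha=\frac{h_A-\ell}{d_A-\ell},\qquad\beta=\frac{h-\alpha d_A}{d_B}.$$
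Then $0<\alpha\le w_A$ and $\beta\ge0$. By (a), $\alpha+\beta\le w_B=\omega(1/q)$.

The function $1-s+\alpha e_A(s)$ dominates $H$ at $0$, at $\sigma_A$ by (b), and at $\sigma$ by the choice of $\alpha$. So every lottery giving $A$ weight at least $\alpha$ has $G\ge H$ on $[0,\sigma]$. We treat $[\sigma,\infty)$ in two cases.

**Case 1: $H(p)-H(q)\le\beta T_B(q-p)$.** Give weight $\alpha$ to $A$ and weight $\beta$ to $B$, and add the chain from $q$. By Lemma 3, the total weight is at most one and $G\ge H$ on $[q,\infty)$.

On $[\sigma,1]$, the function $1-s+\alpha e_A(s)+\beta e_B(s)$ is affine, is at most $G$, and equals $H$ at both ends. On each of $[1,p]$ and $[p,q]$, the function $G$ is affine, and
$$G(p)\ge\beta T_B(q-p)+H(q)\ge H(p).$$
Thus $G\ge H$ everywhere.

**Case 2: $H(p)-H(q)>\beta T_B(q-p)$.** Give weight $w_A$ to $A$, and add the chain from $p$. By Lemma 3, the total weight is at most one and $G\ge H$ on $[p,\infty)$. Since $H(p)>0$, this chain has a first point $C$, with weight $w_C$. Put
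$$M=h-h_A\ge0,\qquad N=(1-w_A)\ell.$$

By (c) and $d_A\ge d_B\ge h$,
$$H(p)>\beta d_B\frac{q-p}{q-1}\ge\Big(1-\frac\ell h\Big)(h-\alpha d_A)\ge h-\ell-\alpha(d_A-\ell)=M.$$
Hence $w_Ad_A+w_Cd_C\ge h_A+H(p)\ge H(1)$. Since $G$ is affine on $[1,p]$, it dominates $H$ there.

On $[\sigma,1]$, consider
$$\widetilde G(s)=1-s+w_Ae_A(s)+w_Ce_C(s)\le G(s).$$
It dominates $H$ at both ends, and its only possible interior breakpoint is $\sigma_C$. We may therefore assume that $1-\sigma_C=\nu(1-\sigma)$ with $\nu\in(0,1)$. Convexity gives $H(\sigma_C)\le(1-\nu)h+\nu H(\sigma)$, while $\widetilde G(\sigma_C)=\nu(1-\sigma)+h_A-\nu w_A\ell$. Subtracting,
$$\widetilde G(\sigma_C)-H(\sigma_C)\ge\nu(M+N)-M.\tag{4}$$

Since $C$ attains $H(p)$, we have $H(q)\ge H(p)-(q-p)T_C$. The hypothesis of this case then gives $T_C>\beta T_B$. Consequently,
$$\nu(1-\sigma)\ge d_C\ge h_C=H(p)+(p-1)T_C>\beta T_B(q-1)=\beta d_B.$$
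Moreover, $\beta d_B=M+(1-\alpha)\ell\ge M+N$. Finally, $R_A(1-T_A)\ge d_A$ yields
$$N=\frac{\varepsilon R_A}{d_A}(1-T_A)(1-\sigma)\ge\varepsilon(1-\sigma).$$
Combining these bounds,
$$\nu(M+N)\ge\frac{(M+N)^2}{1-\sigma}\ge\frac{4MN}{1-\sigma}\ge4\varepsilon M\ge M.$$
So the right side of (4) is non-negative, and $G\ge H$ everywhere.

In both cases the chain starts above $1/c$ and at most two points are added to it. This gives the stated bound on the number of classifiers. ∎
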